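# Limits of Statistical Inference for Day-to-Day Traffic Dynamics with Heterogeneous Initial Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Day-to-day route choice models are fitted to commuters who formed opinions about the network before observation began. Wu et al. (2026) showed that when these initial values are shared, a few days of sufficiently varied costs identify the learning rate $\eta$ and the logit scale $\theta$, even from anonymized counts. We determine what remains when initial values follow an unknown distribution with bounded support, while $\eta,\theta$ stay common and costs are bounded and exogenous.

If the distribution has a density bounded below on some cube, then $\eta$ is identified at some finite horizon if and only if $1-\eta$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. For anonymized counts of $N$ commuters on $M$ routes over $T$ days, with nondegenerate daily cost noise, the minimax error is with high probability of order
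$$(NT)^{-1/2}+\exp\{-\Theta(T^{M/(M-1)})\}.$$
Thus order $(\log N)^{1-1/M}$ days are necessary and sufficient for the parametric rate. No cost sequence brings the second term below $\exp\{-O(T^2)\}$, and nondegenerate costs of period two attain this limit.

## 1. Introduction

Day-to-day models explain traffic evolution through the way travelers revise their perceived costs (Horowitz, 1984). Their stochastic versions permit statistical inference on behavior (Parry and Hazelton, 2013). For exponential smoothing with logit choice, Wu et al. (2026) proved identifiability and consistency. Their Theorem 3 and Proposition 4 allow unknown initial values common to all commuters. Their Theorem 4 shows that anonymizing trajectories leaves the posterior of the pooled model unchanged.

Commuters with different histories, however, have different initial values, and these can persist. At the learning rate $0.024$ that Wu et al. estimate for Ann Arbor, the initial value still has weight one fifth on the last of 66 days. Discarding early days removes the resulting bias, but matching a sampling error of $N^{-1/2}$ in this way takes order $\log N$ days. We ask how much better one can do.

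This is an initial conditions problem in the sense of Heckman (1981). The closest identification result is due to Dano et al. (2025). They eliminate logit fixed effects with known loadings, using vectors in $\{-1,0,1\}^T$ orthogonal to those loadings. Here the loadings $(1-\eta)^{t-1}$ are themselves the unknown. Our non-identification argument follows Chamberlain (2010), and the identifying power of inequalities in logit panels is emphasized by Dobronyi et al. (2021). Dhaene and Weidner (2023) eliminate fixed effects approximately, but use linked data. For aggregate counts, Diakonikolas et al. (2015) showed that recovering Poisson binomial parameters needs exponentially many samples. In our setting the individual parameters are a fading nuisance, and the target is the common dynamics.

Our contributions are the following.

- *Exact identifiability.* For initial values with a density bounded below on a cube, we characterize the learning rates identified at some finite horizon. They form a countable dense subset of $(0,1/2)$ that contains no rational number.
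- *A limit for all costs.* Anonymized counts leave an error of at least $\exp(-CT^2)$, however many commuters are observed. Nondegenerate period-two costs match this up to the constant in the exponent.
- *The rate under noisy costs.* With nondegenerate daily noise, the sharp exponent is $T^{M/(M-1)}$. This improves on discarding early days. With three or more routes, it also shows that random costs need more days than alternating costs.

Section 2 treats identification, Section 3 treats estimation, and Section 4 concludes. Appendix A contains the proofs.

## 2. Model and Identification

### 2.1. Individual choice model

We use the model of Wu et al. with $M\ge2$ routes, and put $d=M-1$. Route $M$ is the reference. The cost differences $\Delta c_t(j)=c_t(j)-c_t(M)$, $j\in[d]$, are observed, exogenous and bounded in absolute value by $C_0$.

Each day, each commuter independently stays home with probability $\rho\in[0,\rho_{\max}]$, where $\rho_{\max}<1$. Otherwise she makes a logit choice with scale $\theta$, based on perceived costs that obey $V^n_{t+1}=(1-\eta)V^n_t+\eta c_t$. The parameter $\phi=(\eta,\theta)$ lies in a compact rectangle $\Theta\subset(0,1)\times(0,\infty)$ with nonempty interior.

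Let $a^n(j)=-\theta(V_1^n(j)-V_1^n(M))$ be the initial log-odds. We assume that $a^1,\dots,a^N$ are independent draws from an unknown $G\in\mathcal G$, the set of all distributions on $[-A,A]^d$. Write
$$b=1-\eta,\qquad \beta_t=b^{t-1},\qquad v_1=0,\qquad v_{t+1}=bv_t-\theta\eta\,\Delta c_t. \tag{1}$$
Given $a$, choices are independent across days. A traveling commuter takes route $j\in[d]$ with probability
$$s_j(\beta_ta+v_t),\qquad s_j(z)=\frac{e^{z_j}}{1+\sum_{i\le d}e^{z_i}}.$$
The expected route shares among travelers are $m_t(\phi,G)=\int s(\beta_ta+v_t)\,dG(a)$. Under anonymized observation, we see only $N$ and the daily route counts.

The model with common initial values has $G$ equal to a point mass. We call $G$ *spread* if it dominates a positive multiple of Lebesgue measure on some cube $J$.

### 2.2. Identifiability

**Definition 1 (Identified set).** For given costs and horizon $T$, the identified set consists of all $\phi'\in\Theta$ that, with some $\rho'$ and $G'\in\mathcal G$, generate the true law of the data. A parameter is identified if it is constant on this set.

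**Proposition 1.** *For every $N$, trajectories and anonymized counts have the same identified set.*

**Definition 2 (Tie).** A tie of length $T$ is a nonzero $f\in\{-1,0,1\}^T$ with $\sum_t f_tb^{t-1}=0$.

Ties are known as exact overlaps in the theory of Bernoulli convolutions (see Peres et al., 2000, for background).

**Theorem 1.** *Let $\phi$ be interior to $\Theta$, let $G$ be spread, and fix any cost sequence.*

1. *If there is no tie of length $T$, the identified set at horizon $T$ contains a neighborhood of $\phi$.*
2. *If a tie exists, $\eta$ is identified at all sufficiently long horizons.*
3. *In the latter case, $\theta$ is identified at some horizon if and only if $\sum_tf_tv_t\ne0$ for some tie $f$.*

A tie forces $b$ to be an algebraic integer larger than $1/2$. Hence no finite horizon identifies a rational learning rate, or any $\eta\ge1/2$. By contrast, $\eta=(3-\sqrt5)/2$ has the tie $(1,-1,-1)$, and the proof shows that four days identify it. The same days identify $\theta$ if $(1+b)\Delta c_1+\Delta c_2\neq0$.

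In particular, no richness condition on costs can extend Theorem 3 of Wu et al. to heterogeneous initial values.

## 3. Estimation from Anonymized Observations

For a given cost sequence, define the minimax error
$$R_{N,T}=\inf_{\hat\phi}\ \sup_{\phi,\rho,G}\ \mathbb E|\hat\phi-\phi|,$$
where $\hat\phi$ uses the costs and the anonymized counts.

Below, $c$ and $C$ are positive constants that may change between occurrences. They depend on $M,\Theta,\rho_{\max},A,C_0$ and the constants in the assumptions. In statements about a fixed $(\phi,G)$, they may also depend on that pair. They never depend on $N$ or $T$, and "large $T$" means that $T$ exceeds such a constant.

### 3.1. Estimation algorithm

Let $\hat q$ be the fraction of commuter-days with a trip, raised to $1-\rho_{\max}$ if it is smaller. Let $O_t\in\mathbb Z^d$ hold the counts on routes $1,\dots,d$, and set $\hat m_t=O_t/(N\hat q)$. Let $I=\{t:3T/4<t\le T\}$. Compute
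$$(\tilde\phi,\tilde G)\in\arg\min_{\phi',G'}\max_{t\le T}|\hat m_t-m_t(\phi',G')|,\qquad
\hat\phi\in\arg\min_{\phi'}\sum_{t\in I}|\hat m_t-m_t(\phi',\tilde G)|^2. \tag{2}$$
Both minima exist by compactness. This estimator attains all the upper bounds below.

### 3.2. Theoretical results

#### 3.2.1. Arbitrary costs

**Theorem 2.** *For every cost sequence, all large $T$ and all $N$,*
$$R_{N,T}\ge c(NT)^{-1/2}+\exp(-CT^2).$$
*Moreover, let $\phi$ be interior and $G$ spread. For every $\phi'$ within $\exp(-CT^2)$ of $\phi$, there is $G'\in\mathcal G$ such that the count laws under $(\phi,\rho,G)$ and $(\phi',\rho,G')$ have total variation distance at most $1/2$ for every $N$.*

Suppose a tie exists, $\eta'\neq\eta$, and $T$ is long enough. By Theorem 1 these two populations have different trajectory laws, so linked data separate them as $N\to\infty$. Counts never do. Anonymization therefore loses information, although it preserves the identified set.

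Upper bounds require cost variation. The next condition is a quantitative, persistent form of the requirement in Wu et al. that cost differences not be geometric.

**Assumption 1 (Excitation).** For some $j\in[d]$ and a constant $\kappa_0>0$, at least $\kappa_0T$ days $t$ with $t,t+3\in I$ satisfy
$$|\Delta c_t(j)\Delta c_{t+2}(j)-\Delta c_{t+1}(j)^2|\ge\kappa_0.$$

**Proposition 2.** *Under Assumption 1, $R_{N,T}\le C(NT)^{-1/2}+e^{-cT}$ for large $T$. Conversely, for $M=2$, suitable $C_0,\kappa_0$ and every large $T$, some costs satisfying Assumption 1 have $R_{N,T}\ge e^{-CT}$ for all $N$.*

Excitation alone thus guarantees no more than discarding early days does.

#### 3.2.2. Designed costs

**Theorem 3.** *Suppose $\Delta c_{t+2}=\Delta c_t$ for all $t$, and $|\Delta c_1(j)^2-\Delta c_2(j)^2|\ge\kappa_0>0$ for some $j$. Then for all large $T$ and all $N$,*
$$R_{N,T}\le C(NT)^{-1/2}+\exp(-cT^2).$$

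#### 3.2.3. Noisy costs

**Assumption 2 (Daily noise).** Given the earlier cost differences, $\Delta c_t$ has a density on $[-C_0,C_0]^d$ bounded by a constant.

Trends and serial dependence are allowed. The assumption holds, for example, if each route has a link of its own that receives an independent uniform daily shock.

**Theorem 4.** *Under Assumption 2, for each large $T$, the following holds for all $N$ with probability at least $1-e^{-cT}$ over the costs:*
$$c(NT)^{-1/2}+\exp\big(-CT^{M/(M-1)}\big)\ \le\ R_{N,T}\ \le\ C(NT)^{-1/2}+\exp\big(-cT^{M/(M-1)}\big).$$

Intuitively, moments of $G$ of order $k$ enter day $t$ with weight $\beta_t^k$, and there are about $k^d$ moments up to that order. Noisy costs expose all of them. So $T$ days can eliminate orders up to $k\approx T^{1/d}$, leaving an error near $b^{kT}$. Periodic costs expose only boundedly many combinations of each order, which allows $k\approx T$.

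Table 1 summarizes the consequences for large $N$. A large multiple of the listed horizon gives error $O((NT)^{-1/2})$, and a small multiple leaves error at least $N^{-1/4}$.

| Costs | Error as $N\to\infty$ | Days needed |
|---|---|---|
| Worst case under Assumption 1 ($M=2$) | $\exp\{-\Theta(T)\}$ | $\log N$ |
| Noisy | $\exp\{-\Theta(T^{M/(M-1)})\}$ | $(\log N)^{1-1/M}$ |
| Best possible | $\exp\{-\Theta(T^2)\}$ | $(\log N)^{1/2}$ |

Table 1: Horizon required for the parametric rate.

## 4. Conclusion

Heterogeneous initial values destroy finite-horizon identification, except at special algebraic learning rates. The parametric rate nevertheless returns after a sublogarithmic number of days under noisy or alternating costs, even with anonymized data. We determined that number up to a constant factor in both cases.

The constants in the exponents are not sharp, so the results do not prescribe a horizon for a particular dataset. Costs that respond to the observed commuters, and efficient computation of (2), remain open.

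## Appendix A. Proof of Main Results

We may imagine that each commuter picks a route every day, and that each choice is hidden with probability $\rho$. Let $P$ be the law of the full route sequence. The pair $(\rho,P)$ determines the observed trajectory law. Conversely, that law gives $\rho$ directly, and gives $P$ by conditioning on travel every day.

We use the following elementary facts throughout.

- The map $s$ is holomorphic and bounded for $|\operatorname{Im}z_j|\le1$. By Cauchy's estimate, $\psi_\alpha=\partial^\alpha s/\alpha!$ satisfies $|\psi_\alpha|\le C$ on $\mathbb R^d$ for every multi-index $\alpha$.
- The Jacobian $H(z)=\operatorname{diag}(s)-ss^\top$ has eigenvalues at least $c$ on bounded sets.
- The vectors $v_t$ and their $\phi$-derivatives up to order three are bounded uniformly in $t$.

For a polynomial $Q$, let $\|Q\|$ be the sum of its absolute coefficients. If $\deg Q\le k$, Lagrange interpolation on an equally spaced grid gives
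$$\max_{[0,1]^d}|Q|\ge(4e)^{-dk}\|Q\|. \tag{3}$$

### Proof for Proposition 1.

Encode a trajectory by its array of choice indicators. The count array is a sum of $N$ independent copies, so its generating function is the $N$th power of that of one trajectory. Both functions are positive on the positive orthant. Hence each determines the other. $\square$

### Proof for Theorem 1.

**Lemma 1.** *Let $F$ take values in $[0,1]^n$, with $\Sigma=\operatorname{Cov}_G(F)\succeq\gamma\,\mathrm{Id}$. If $\sqrt n\,|r|\le\gamma$, there is $G'=(1+h)G\in\mathcal G$ with $\mathbb E_{G'}F=\mathbb E_GF+r$ and $|h|\le\sqrt n\,|r|/\gamma$.*

*Proof for Lemma 1.* Take $h=r^\top\Sigma^{-1}(F-\mathbb E_GF)$. $\blacksquare$

Put $e_M=0$ and $v_t(M)=0$. A route sequence $x$ has conditional probability
$$P(x\mid a)=Z(a)^{-1}\exp\Big(\sum_tv_t(x_t)+a\cdot S(x)\Big),\qquad S(x)=\sum_t\beta_te_{x_t}, \tag{4}$$
where $Z$ does not depend on $x$. We have $S(x)=S(x')$ exactly when, for every $j\in[d]$, the vector $(1\{x_t=j\}-1\{x'_t=j\})_t$ is zero or a tie.

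*Part 1.* Without ties, $S$ is injective, so the functions (4) are linearly independent on $J$. They sum to one. After omitting one of them, their covariance matrix under $G$ is therefore nonsingular, and it stays uniformly so for $\phi'$ near $\phi$. Apply Lemma 1 at $\phi'$, with $r$ the difference between the probabilities under $(\phi,G)$ and $(\phi',G)$. Since $r\to0$ as $\phi'\to\phi$, every nearby $\phi'$ reproduces $P$.

*Part 2.* Consider sequences using only routes $1$ and $M$, coded by $y_t=1\{x_t=1\}$. Then
$$\log P(y)=\sum_ty_tv_t(1)+\Lambda\Big(\sum_ty_t\beta_t\Big),\qquad \Lambda(u)=\log\int e^{ua_1}Z(a)^{-1}dG(a).$$
The function $\Lambda$ is affine if $a_1$ is degenerate and strictly convex otherwise.

Take $g\in\{-1,0,1\}^T$ with $g_T=0$. Let $g^\pm$ be its positive and negative parts, and let $\mathbf e$ be the indicator of day $T$. The terms involving $v$ cancel in the ratio below, so strict convexity gives
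$$\operatorname{sign}\log\frac{P(g^++\mathbf e)\,P(g^-)}{P(g^+)\,P(g^-+\mathbf e)}=\operatorname{sign}\sum_tg_tb^{t-1}.$$
Suppose $(\phi',G')$ also generates $P$. Taking $g=(1,0,\dots,0)$ shows that its function $\Lambda$ is not affine, so the same identity holds for $b'=1-\eta'$. Thus every $\{-1,0,1\}$-polynomial of degree at most $T-2$ has the same sign at $b$ and $b'$.

Fix a tie $f$. For long horizons, $b'$ must be one of the finitely many roots of $\sum_t f_tz^{t-1}$ in $(0,1)$. All of them exceed $1/2$, since otherwise the lowest term outweighs the rest.

For a root $b'\ne b$, choose $w$ strictly between $b$ and $b'$. Since $w^k\le\sum_{i>k}w^i$ for all $k\geq 0$, the greedy algorithm gives $1=\sum_{k\ge1}\epsilon_kw^k$ with $\epsilon_k\in\{0,1\}$. The strictly decreasing function $1-\sum_k\epsilon_kz^k$ has opposite signs at $b$ and $b'$, and so does a finite truncation. This excludes $b'$ at long horizons. The truncations also have roots tending to $w$, for any $w\in(1/2,1)$, which proves the density claimed in Section 1.

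*Part 3.* Once $\eta$ is identified, its ties are known. For a tie $f$, sequences on routes $j$ and $M$ satisfy $\log(P(f^+)/P(f^-))=\sum_tf_tv_t(j)$. This is $\theta$ times a known number, and it identifies $\theta$ when nonzero.

Suppose all these sums vanish. For the true $\eta$ and every $\theta'$, sequences with equal $S$ then have equal conditional probabilities. Apply the argument of Part 1 to the probabilities of the level sets of $S$, varying only $\theta'$. $\square$

### Proof for Theorem 2.

The first lemma is a Lindeberg replacement bound whose constant does not grow with $N$.

**Lemma 2.** *Suppose $(\phi,G)$ and $(\phi',G')$ have route-sequence laws $P,P'$ and the same shares $m_1,\dots,m_T$. For a common $\rho$ and every $N$, their count laws differ by at most $CT^2\|P-P'\|_1$ in $\ell_1$.*

*Proof for Lemma 2.* Observed counts are a random thinning of the full counts, so assume $\rho=0$. Identify $x$ with $(e_{x_t})_t\in\mathbb Z^{dT}$. Then
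$$P^{*N}-P'^{*N}=\sum_{n=1}^N(P-P')*\nu_n,\qquad \nu_n=P^{*(n-1)}*P'^{*(N-n)}.$$
Let $\nabla_{t,j}$ be translation by $e_j$ on day $t$ minus the identity. Translation by $x$ equals
$$\prod_t(1+\nabla_{t,x_t})=1+\sum_t\nabla_{t,x_t}+\sum_{t'<t}\nabla_{t',x_{t'}}\nabla_{t,x_t}\prod_{r<t'}(1+\nabla_{r,x_r}).$$
The first two terms have equal means under $P$ and $P'$, and translations preserve $\ell_1$ norms. It remains to show $\|\nabla_{t',i}\nabla_{t,j}\nu_n\|_1\le C/N$ for $t'\neq t$.

Condition on the initial values, which makes days independent. All route probabilities are at least some $p_0>0$. Each choice on day $t$ can thus be generated by tossing, with probability $2p_0$, a fair coin between routes $j$ and $M$, and otherwise using a residual distribution.

Given the number $k$ of tosses and the residual choices, applying $\nabla_{t,j}$ to that day's count law gives norm $2^{1-k}\binom{k}{\lfloor k/2\rfloor}\le2(k+1)^{-1/2}$. Since $\mathbb E(k+1)^{-1}\le(2p_0N)^{-1}$, each of the two days contributes a factor $CN^{-1/2}$. $\blacksquare$

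Let $a_0$ be the center of $J$. For $\lambda\in(\mathbb R^d)^T$, define
$$F_\lambda(a)=\sum_t\lambda_t\cdot s(\beta_ta+v_t).$$

**Lemma 3.** *Let $\phi$ be interior, $G$ spread and $X\ge T$. Suppose that for every unit $\lambda$, some $\alpha$ with $1\le|\alpha|\le X$ has $|\partial^\alpha F_\lambda(a_0)|/\alpha!\ge e^{-X}$. Then the conclusions of Theorem 2 hold with $X$ in place of $T^2$.*

*Proof for Lemma 3.* Let $g=F_\lambda-\mathbb E_GF_\lambda$. Fix $r\le(4e)^{-d}/4$ with $a_0+[0,r]^d\subset J$. By (3), the Taylor polynomial of $g$ of degree $k\ge X$ reaches absolute value $(4e)^{-dk}(r/e)^X$ on this small cube. The remainder there is at most $CT(2r)^k$. Taking $k$ to be a large constant multiple of $X$ gives $\max_J|g|\ge e^{-CX}$. Because $g$ is $CT$-Lipschitz and $G$ is spread, $\operatorname{Var}_G F_\lambda\ge e^{-CX}$.

The covariance matrix of the $dT$ share functions is therefore at least $e^{-CX}\mathrm{Id}$. These functions are Lipschitz in $\phi$, so half this bound persists when $\tau=|\phi'-\phi|\le e^{-C'X}$ and $C'$ is large. Lemma 1 then gives $G'=(1+h)G$ with $m_t(\phi',G')=m_t(\phi,G)$ for all $t$, and $|h|\le e^{CX}\tau$.

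Now $\|P-P'\|_1\le e^{CX}\tau+CT\tau$. For large $C'$, Lemma 2 makes the total variation distance of the counts at most $1/2$. Le Cam's two-point bound gives $R_{N,T}\ge\tau/4$.

Finally, keep $G$ fixed and reveal all initial values and trajectories. The Kullback–Leibler divergence between $\phi$ and $\phi'$ is at most $CNT|\phi-\phi'|^2$, so $R_{N,T}\ge c(NT)^{-1/2}$. Average the two lower bounds. $\blacksquare$

We verify the hypothesis of Lemma 3 with $X=CT^2$, by a power-sum argument in the style of Turán (1984).

*Step 1: reduction to one variable.* Put $\lambda_t(M)=0$. On some day, the entries of $\lambda_t$ have range at least $(dT)^{-1/2}$. Let $j\in[M]$ maximize that day's entry. Let $\mathbf u=e_j$ if $j\le d$, and $\mathbf u=-(1,\dots,1)$ if $j=M$.

Moving along $\mathbf u$ leaves the relative probabilities of the other routes fixed. With $\sigma(z)=(1+e^{-z})^{-1}$, it follows that
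$$F_\lambda(a_0+x\mathbf u)=\text{const}+\sum_t\ell_t\,\sigma(\beta_tx+w_t),\qquad |w_t|\le C.$$
Here $\ell_t$ is $\lambda_t(j)$ minus an average of the other entries, with weights at least $c$. Hence $\max_t|\ell_t|\ge c/\sqrt T$. The coefficient of $x^k$ is a signed sum of at most $(k+1)^d$ Taylor coefficients of $F_\lambda$. So it suffices to find a coefficient in $x$ of order between $1$ and $CT$ and of size at least $e^{-CT^2}$.

*Step 2: poles.* The function $\sigma$ has simple poles of residue one at the odd multiples of $\mathrm i\pi$. Put $z_t=\beta_t/(\mathrm i\pi-w_t)$ and $g_t=\ell_t/\beta_t$. By the partial fraction expansion of $\sigma$, the coefficient of $x^{k-1}$ for $k\ge2$ is
$$-\sum_tg_t\big(z_t^k+\bar z_t^k+O(e^{-ck}|z_t|^k)\big). \tag{5}$$
We have $c\beta_t\le|z_t|\le\beta_t$ and $\operatorname{Im}(1/z_t)=\pi/\beta_t$. Consequently, any two of the $2T$ numbers $z_t,\bar z_t$ satisfy $|z-z'|\ge c\max(|z|,|z'|)$.

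*Step 3: choice of order.* Let $B(k)=\max_t|g_t||z_t|^k$. This sequence is log-convex, so $r(k)=B(k+1)/B(k)$ is nondecreasing, with values in $[cb^T,1]$. Fix a large constant integer $W$. The ratio can double across at most $CT$ disjoint blocks. Hence some $k\in[T,CWT]$ has $r(k+W)\le2r(k-W)$.

Put $y_t=z_t/r(k)$ and $\gamma_t=g_tz_t^k/B(k)$. Comparing with $B(k\pm W)$ gives
$$\max_t|\gamma_t|=1,\qquad |\gamma_t|\le\min\{(2/|y_t|)^W,(2|y_t|)^W\}. \tag{6}$$
Call $t$ central if $1/4\le|y_t|\le4$. There are at most $n_0$ central indices, with $n_0$ independent of $W$, and one of them has $|\gamma_t|=1$. Their nodes $y_t,\bar y_t$ are bounded and uniformly separated. Inverting the Vandermonde matrix gives an integer $0\le i<2n_0$ with
$$\Big|\sum_{t\text{ central}}2\operatorname{Re}(\gamma_ty_t^i)\Big|\ge c_0,$$
where $c_0>0$ is also independent of $W$.

Each dyadic range contains boundedly many of the $|y_t|$. By (6), the noncentral terms therefore total at most $C2^{-W}$ when $W>2n_0$. Choose $W$ to make this at most $c_0/4$.

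Now use (5) at order $k+i$ and divide by $B(k)r(k)^i$. Its error terms total at most $Ce^{-cT}\le c_0/4$. The coefficient of $x^{k+i-1}$ thus has size at least $c_0B(k)r(k)^i/2\ge e^{-CT^2}$. $\square$

### Proof for Proposition 2.

All three upper bounds rest on the next lemma. Write $D_t=m_t(\phi,G')-m_t(\phi,G)$.

**Lemma 4.** *Suppose Assumption 1 holds and, for some $\omega\ge0$ and all $\phi,G,G'$,*
$$\max_{t\in I}|D_t|\le Ce^{-cT}\Big(\max_{t\le T}|D_t|+\omega\Big). \tag{7}$$
*Then for large $T$, estimator (2) has expected error at most $C(NT)^{-1/2}+\omega$.*

*Proof for Lemma 4.* Let $x_t=\Delta c_t(j)$, and let $w_t$ be coordinate $j$ of $v_t(\phi)-v_t(\phi')$. By (1),
$$w_{t+2}-(b+b')w_{t+1}+bb'w_t=u_1x_{t+1}+u_2x_t,$$
where $u_1=\theta'\eta'-\theta\eta$ and $u_2=\theta\eta b'-\theta'\eta'b$. Since $u_2+bu_1=\theta\eta(b'-b)$, we have $|u|\ge c|\phi-\phi'|$.

For each day in Assumption 1, the equations at $t$ and $t+1$ form a system in $u$ with bounded inverse. Hence $\sum_{t\in I}w_t^2\ge cT|\phi-\phi'|^2$. On $I$, the $\phi$-gradients of $m_t(\phi,G)$ and $s(v_t(\phi))$ differ by at most $Ce^{-cT}$. Since $H\succeq c\,\mathrm{Id}$, it follows that, uniformly in $G$,
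$$\sum_{t\in I}|m_t(\phi',G)-m_t(\phi,G)|^2\ge cT|\phi'-\phi|^2. \tag{8}$$

Let $(\phi,G)$ be the truth and take $G'=\tilde G$. Put $\xi_t=\hat m_t-m_t(\phi,G)$, $\xi_*=\max_t|\xi_t|$ and $\tau=|\tilde\phi-\phi|$. The first step of (2) gives $|m_t(\tilde\phi,\tilde G)-m_t(\phi,G)|\le2\xi_*$ for all $t$. Together with (8), this yields
$$\max_{t\le T}|D_t|\le2\xi_*+C\tau,\qquad c\tau\le2\xi_*+\max_{t\in I}|D_t|.$$
By (7), for large $T$ we get $\tau\le C(\xi_*+\omega)$ and $\max_I|D_t|\le Ce^{-cT}(\xi_*+\omega)$.

For the second step, put $h_t=m_t(\hat\phi,\tilde G)-m_t(\phi,\tilde G)$. Minimality gives $\sum_I|h_t|^2\le2\sum_Ih_t\cdot(\xi_t-D_t)$. Define $U(\phi')=\sum_Is(v_t(\phi'))\cdot\xi_t$. Then (8) implies
$$|\hat\phi-\phi|\le CT^{-1}\sup_\Theta|\nabla U|+Ce^{-cT}(\xi_*+\omega). \tag{9}$$

With $q=1-\rho$, we have $\xi_t=\xi_t^\circ+O(|\hat q-q|)$, where $\xi^\circ_t=O_t/(Nq)-m_t$ and $\mathbb E|\hat q-q|\le(NT)^{-1/2}$. The $\xi_t^\circ$ are centered, with variances $O(1/N)$ and cross-covariances $O(\beta_t\beta_{t'}/N)$. Thus $\mathbb E\xi_*\le CT/\sqrt N$. Also, any sum of the $\xi_t$ with bounded deterministic weights has expected size at most $C\sqrt{T/N}$.

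On a rectangle, $\sup|g|\le C\int(|g|+|\partial_\eta g|+|\partial_\theta g|+|\partial_\eta\partial_\theta g|)$. Applying this to $\nabla U$ gives $\mathbb E\sup|\nabla U|\le C\sqrt{T/N}$. Take expectations in (9). $\blacksquare$

Since $|D_t|\le C\beta_t$, condition (7) always holds with $\omega=e^{-cT}$. This proves the upper bound.

For the converse, let $M=2$, fix an interior $\phi$, and let $G$ be uniform on $[-A,A]$. Let $G'$ have density $1+T^{-3}\mathsf P_4(a/A)$ relative to $G$, where $\mathsf P_4$ is the fourth Legendre polynomial. Put $\tau=b^{5T}$ and $\phi'=(\eta,(1+\tau)\theta)$. If $v_t(\phi)=v$ is bounded, Taylor expansion gives a constant $c_1>0$ with
$$m_t(\phi',G')-m_t(\phi,G)=T^{-3}\beta_t^4\big(c_1\sigma^{(4)}(v)+O(\beta_t^2)\big)+O(\tau).$$

The function $\sigma^{(4)}=\sigma(1-\sigma)(1-2\sigma)(1-12\sigma+12\sigma^2)$ has a simple zero $v^*>0$. Fix a short interval around it. For even $t>T/2$, the intermediate value theorem supplies $v_t$ in this interval at which the two shares agree. On all other days set $v_t=0$, where both shares equal $1/2$ by symmetry.

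The bounded costs $\Delta c_t=(bv_t-v_{t+1})/(\theta\eta)$ generate these values. For even $t$ with $t,t+3\in I$,
$$\Delta c_t\Delta c_{t+2}-\Delta c_{t+1}^2=v_{t+2}(b^2v_t-v_{t+2})/(\theta\eta)^2.$$
This is bounded away from zero if the interval is short enough, so Assumption 1 holds. Finally, $\|P-P'\|_1\le T^{-3}+CT\tau$. Lemma 2 and the two-point bound give $R_{N,T}\ge c\tau$. $\square$

### Proof for Theorem 3.

Assumption 1 holds, possibly with a smaller constant. We verify (7) by Richardson extrapolation.

The recursion in (1) has a bounded solution $v_t^*$ of period two, and $v_t=v_t^*-\beta_tv_1^*$. Fix a parity of days, on which $v_t^*=v^*$. A coordinate of $D_t$ then equals $g(\beta_t)$, where
$$g(x)=\int s_j\big(v^*+x(a-v_1^*)\big)\,d(G'-G)(a).$$
Since $g(0)=0$, the function $g(x)/x$ is holomorphic and bounded on a fixed disc around zero.

Interpolate it at the values $x_1>\dots>x_K$ of $\beta_t$ for days of this parity in $[T/4,T/2]$, so that $K\ge T/10$. For $0<x<x_K$, each Lagrange basis polynomial is bounded by
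$$\prod_{i\ne l}\frac{x_i}{|x_i-x_l|}\le\prod_{k\ge1}(1-b^{2k})^{-2}\le C.$$
The interpolation remainder is at most $C^K\prod_ix_i\le e^{-cT^2}$. Hence
$$|g(x)|\le CK(x/x_K)\max_{t\le T}|D_t|+xe^{-cT^2}.$$
For $x=\beta_t$ with $t\in I$, we have $x\le x/x_K\le b^{T/4}$. This gives (7) with $\omega=e^{-cT^2}$, and Lemma 4 applies. $\square$

### Proof for Theorem 4.

Let $\mathcal P_K$ be the space of polynomials in $d$ variables with degree at most $K$ and no constant term.

**Lemma 5.**

1. *There is a linear bijection $u=(u_\alpha)_{1\le|\alpha|\le K}\mapsto Q_u\in\mathcal P_K$ such that*
$$\sum_\alpha u_\alpha\psi_\alpha(z)=H(z)\nabla Q_u(s(z)),\qquad e^{-CK^2}\|u\|_1\le\|Q_u\|\le e^{CK^2}\|u\|_1.$$
2. *If $z$ has a bounded density on a bounded set, and $Q\neq0$ has degree at most $K$, then $\mathbb P(|Q(s(z))|\le\epsilon\|Q\|)\le C\epsilon^{1/K}$.*

*Proof for Lemma 5.* Let $L(z)=\log(1+\sum_je^{z_j})$ and $p=s(z)=\nabla L(z)$. Then
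$$\partial_{z_j}p^\alpha=(\alpha_j-|\alpha|p_j)p^\alpha.$$
By induction, for $1\le|\alpha|\le K$ the derivative $\partial^\alpha L$ is a member of $\mathcal P_K$ with norm at most $(2K)^K$. Define $Q_u(p)=\sum_\alpha u_\alpha\partial^\alpha L/\alpha!$. Differentiating gives the stated identity.

Conversely, $p_jp^\alpha=(\alpha_jp^\alpha-\partial_{z_j}p^\alpha)/|\alpha|$ for $|\alpha|\geq 1$. So every monomial in $\mathcal P_K$ is a combination of these derivatives of $L$, with absolute coefficients summing to at most $2^K$. The map is onto, hence bijective by dimension, and its inverse has norm at most $2^KK!$.

For Part 2, we use the inequality of Brudnyi and Ganzburg (1973). For measurable $E\subset[0,1]^d$ of positive volume and $\deg Q\le K$, it states that
$$\max_{[0,1]^d}|Q|\le(4d/|E|)^K\sup_E|Q|.$$
With (3), it bounds the volume of $\{|Q|\le\epsilon\|Q\|\}$ in the unit cube by $C\epsilon^{1/K}$. The vector $s(z)$ has bounded density, which finishes the proof. $\blacksquare$

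By (1) and Assumption 2, each $v_t$ with $t\ge2$ has a bounded density given $\Delta c_1,\dots,\Delta c_{t-2}$.

**Lower bound.** Fix an interior $\phi$ and let $G$ be uniform, so that $a_0=0$. Choose $K=\lceil CT^{1/d}\rceil$ with $\dim\mathcal P_{K-1}>(d+1)dT$. Put
$$Y(\lambda)=\max_{1\le|\alpha|\le K}|\partial^\alpha F_\lambda(0)|/\alpha!.$$

Fix $t\ge2$ and all $v_{t'}$ with $t'\ne t$. For $Q=Q_u$, define the linear functional
$$\mathcal L_QF=\sum_\alpha u_\alpha\beta_t^{-|\alpha|}\,\partial^\alpha F(0)/\alpha!.$$
By Lemma 5, it maps $a\mapsto s(\beta_ta+v_t)$ to $H(v_t)\nabla Q(s(v_t))$.

Require that $\mathcal L_Q,\mathcal L_{p_1Q},\dots,\mathcal L_{p_dQ}$ annihilate the share functions of all other days. These are at most $(d+1)dT$ linear conditions, and none involves $v_t$. Choose a solution $Q\in\mathcal P_{K-1}$ with $\|Q\|=1$.

The polynomial $Q_j=(p_j-s_j(v_t))Q$ has gradient $Q(s(v_t))e_j$ at $s(v_t)$. Therefore
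$$\mathcal L_{Q_j}F_\lambda=Q(s(v_t))\,\big(H(v_t)\lambda_t\big)_j.$$
Since $K\le CT$, this gives $|Q(s(v_t))|\,|\lambda_t|\le e^{CKT}Y(\lambda)$ for every $\lambda$.

Apply Part 2 of Lemma 5 to the uniform law on a fixed box containing all possible $v_t$. For any constant $C'$, there is $C''$ such that
$$|\lambda_t|\le e^{C''KT}Y(\lambda)\quad\text{for all }\lambda, \tag{10}$$
except for a set of $v_t$ of volume at most $e^{-C'T}$. The joint density of $(v_2,\dots,v_T)$ is at most $C^T$. For large $C'$, Fubini's theorem shows that (10) holds for all $t\ge2$ with probability at least $1-e^{-T}$.

The identity $\nabla F_\lambda(0)=\sum_t\beta_tH(v_t)\lambda_t$ then gives the same type of bound for $\lambda_1$. So Lemma 3 applies with $X=CKT\le C T^{M/(M-1)}$.

**Upper bound.** First we check Assumption 1. Split $I$ into blocks of four days, and write $x_t=\Delta c_t(1)$. In a block starting at $t$, the bounded conditional densities give $|x_t|\ge c$ and then $|x_tx_{t+2}-x_{t+1}^2|\ge c$, with conditional probability at least $1/2$. By Azuma's inequality, Assumption 1 holds with probability at least $1-e^{-cT}$.

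To prove (7), we bound the low moments of $G'-G$ by their effect over a window of days. The determinant argument below is a variant of a standard one in stochastic regression (Lai and Wei, 1982).

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $K\ge1$, $W\ge C_1K^d$ and $t\ge2$. With probability at least $1-e^{-W^2/4}$, for all $\phi\in\Theta$ and all $u=(u_\alpha)_{1\le|\alpha|\le K}$,*
$$\|u\|_1\le e^{C_1KW}\max_{0\le i<W}\Big|\sum_\alpha u_\alpha b^{i|\alpha|}\psi_\alpha(v_{t+i})\Big|.$$

*Proof for Lemma 6.* Fix $\phi$. Write the sum as $B_iu$, where $B_i$ is a $d\times n$ matrix and $n\le(2K)^d$. Let $\kappa=e^{-C_2KW}$. By Lemma 5, if $C_2$ is large, any unit $u$ determined by $B_0,\dots,B_{i-1}$ satisfies $|B_iu|\ge\kappa$ with conditional probability at least $1-e^{-W}$. Here we use that some partial derivative of any $Q\in\mathcal P_K$ has norm at least $\|Q\|/d$.

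Enlarge $C_2$, independently of $C_1$, so that $\kappa\le1/2$, that $1+\sum_i\|B_i\|^2\le1/\kappa$, and that the stacked matrix $B=(B_i)_i$ is $(1/\kappa)$-Lipschitz in $\phi$.

Put $\Gamma_i=\kappa^4\mathrm{Id}+\sum_{l<i}B_l^\top B_l$, and let $u_i$ be a unit eigenvector for its least eigenvalue. Call $i$ a success if $|B_iu_i|\ge\kappa$. Suppose $\lambda_{\min}(\Gamma_W)\le2\kappa^4$. Then at each success,
$$\frac{\det\Gamma_{i+1}}{\det\Gamma_i}\ge1+\operatorname{tr}(B_i\Gamma_i^{-1}B_i^\top)\ge\frac{\kappa^2}{2\kappa^4}\ge\frac1\kappa.$$
The determinants never decrease, and $\det\Gamma_W/\det\Gamma_0\le\kappa^{-5n}$. So there are at most $5n\le W/2$ successes, an event of probability at most $2^We^{-W^2/2}$. Outside it, the least singular value of $B$ is at least $\kappa^2$.

Apply this on a $(\kappa^3/2)$-net of $\Theta$ with at most $C\kappa^{-6}$ points. The least singular value is then at least $\kappa^2/2$ throughout $\Theta$, except with probability $C\kappa^{-6}2^We^{-W^2/2}$. Taking $C_1$ large gives the lemma. $\blacksquare$

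We now halve the order of the relevant moments repeatedly. Choose a large integer $C_3$, and then a small $\gamma>0$. Let $K_0=2^r$ be the largest power of two with $C_1K_0^d\le\gamma T$. Define
$$K_l=2^{r-l},\qquad W_l=\lceil\gamma T2^{-l/2}\rceil,\qquad t_0=\lceil T/4\rceil,\qquad t_{l+1}=t_l+C_3W_l.$$
For small $\gamma$ and large $T$, we have $t_{r+1}\le T/2$. For $0\le l\le r$, we have $W_l\ge C_1K_l^d$ and $W_l\ge c\sqrt T$. Hence Lemma 6 holds for all the triples $(K_l,W_l,t_l)$ with probability at least $1-e^{-cT}$. Work on this event, and take any $\phi,G,G'$.

Let $\mu_\alpha=\int a^\alpha\,d(G'-G)$, so that $|\mu_\alpha|\le2A^{|\alpha|}$. For $t\ge t_0$, we have the convergent expansion
$$D_t=\sum_{|\alpha|\ge1}\mu_\alpha\beta_t^{|\alpha|}\psi_\alpha(v_t).$$
Define the tails $E(k,t)=\sum_{|\alpha|>k}|\mu_\alpha|\beta_t^{|\alpha|}$. Since $K_0\ge cT^{1/d}$,
$$E(K_0,t_0)\le2^{d+1}(2A\beta_{t_0})^{K_0}\le\omega:=\exp\big(-cT^{M/(M-1)}\big).$$

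Put $\epsilon=\max_{t\le T}|D_t|+\omega$. We claim that $E(K_l,t_l)\le\epsilon$ for all $l\le r+1$. This holds for $l=0$. Suppose it holds for some $l\le r$, and set $u_\alpha=\mu_\alpha\beta_{t_l}^{|\alpha|}$ for $1\le|\alpha|\le K_l$.

The sum in Lemma 6 differs from $D_{t_l+i}$ by at most $C\epsilon$. Hence $\|u\|_1\le Ce^{C_1K_lW_l}\epsilon$. Between days $t_l$ and $t_{l+1}$, every term of order above $K_l/2$ is multiplied by at most $b^{C_3K_lW_l/2}$. Therefore
$$E(K_{l+1},t_{l+1})\le b^{C_3K_lW_l/2}\big(1+Ce^{C_1K_lW_l}\big)\epsilon\le\epsilon,$$
provided $C_3$ was chosen large enough. This proves the claim.

Since $K_{r+1}=1/2$, the last tail contains every term of $D_t$. For $t\in I$, it follows that $|D_t|\le Cb^{T/4}\epsilon$. This is (7), and Lemma 4 completes the proof. $\square$
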